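# A RESIDUAL $C_p$-TYPE CRITERION FOR QUANTILE REGRESSION WITH ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** The residuals of a least squares fit reveal its loss on every design. This is why Mallows' $C_p$ is asymptotically optimal without conditions on leverage or dimension. We ask whether the residuals of a quantile regression do the same, and find that the answer depends on the error distribution. For analytic densities such as the normal and Student's $t$, we construct a residual criterion that is asymptotically optimal for arbitrary designs and arbitrary misspecification. Under mild further conditions the density need not be known. Check loss with a penalty on the dimension alone achieves this only for logistic errors. For asymmetric Laplace errors, under which quantile regression is maximum likelihood, no rule based on the sorted residuals achieves it.

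**Key words:** Quantile regression, model selection, Mallows-type criterion, asymptotic optimality, leverage, deconvolution.

**JEL Classification Number:** C52.

## 1. INTRODUCTION

Mallows' (1973) $C_p$ uses nothing about a model except its residuals and its dimension. Li (1987) proved that it asymptotically attains the smallest loss among the candidates. His theorem allows leverages equal to one and as many regressors as observations.

Takanashi (2018) proposed a counterpart for quantile regression (QR), aimed at the weighted squared error of Angrist et al. (2006). His penalty comes from a Bahadur expansion, which is unavailable when some coefficients are determined by a few observations. We ask whether Li's theorem holds for QR in its original generality: *do the residuals of a QR fit reveal its loss, whatever the design?*

We give three answers.

1. They do for a large class of analytic error densities (Theorem 9). The criterion is the check loss, plus half of Gini's mean difference per parameter, plus a signed smooth count of the residuals near zero and a centering term.
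2. The signed count is needed unless the errors are logistic (Proposition 10). In particular it is needed for normal errors.
3. For asymmetric Laplace errors they do not. Two fits can have identically distributed sorted residuals while their losses differ by a constant factor (Proposition 11).

Section 2 describes the problem. Section 3 defines the criterion, states its properties and compares it with earlier work. Section 4 gives the negative results. All proofs are in the Appendix.

## 2. THE MODEL SELECTION PROBLEM, DEFINITIONS AND ASSUMPTIONS

### 2.1. *Basic Framework*

Fix $\tau\in(0,1)$ and put $\varphi(z)=\tau-\mathbf 1(z\le0)$ and $\rho(z)=z\varphi(z)$. We observe

$$y_i=q_i+e_i,\qquad i=1,\dots,n,$$

where $\mathbf q\in\mathbb R^n$ is arbitrary and may change with $n$. Regressors are nonrandom. Random regressors that are independent of the errors are covered by conditioning.

**ASSUMPTION 1.** *The $e_i$ are i.i.d. with distribution function $F$ and a positive continuous density $f$. Moreover $F(0)=\tau$ and $\mathbb E|e|^s<\infty$ for some $s\ge2$.*

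### 2.2. *The Model Selection Problem*

Let $H_n$ be a finite set of models. Model $h$ has a regressor matrix with column space $V_h\subset\mathbb R^n$ of dimension $p_h\in\{1,\dots,n\}$. Its fit $\hat{\mathbf q}(h)$ minimizes $\sum_i\rho(y_i-u_i)$ over $\mathbf u\in V_h$. Ties are broken by taking the lexicographically smallest minimizer. The residuals are $r_i(h)=y_i-\hat q_i(h)$.

**EXAMPLE 2.** *In a panel with three periods, let the candidates differ in which units receive their own intercept. Observations on such units have leverage at least $1/3$, and their fitted values have no Bahadur expansion however large $n$ is.*

### 2.3. *Definition of Loss Function*

Put

$$G(t)=\mathbb E[\rho(e-t)-\rho(e)]=\int_0^t(F(x)-\tau)\,dx=t^2\int_0^1(1-u)f(ut)\,du .$$

The last expression is the weighted squared error of Angrist et al. (2006, Theorem 1). The function $G(t)$ lies between two positive multiples of $\min(t^2,|t|)$. The loss of model $h$ is

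$$L_n(h)=\sum_{i=1}^nG(\hat q_i(h)-q_i).$$

Following Li (1987), a rule $\hat h_n$ is *asymptotically optimal* if

$$L_n(\hat h_n)\Big/\min_{h\in H_n}L_n(h)\xrightarrow{p}1.$$

**REMARK 3.** *Takanashi (2018) evaluates the weight at the pseudo-true fit. We evaluate it at the actual fit, so that $L_n(h)$ is exactly the excess check risk at the design points. He also measures fit by a weighted residual sum of squares. The noise part of that sum depends on $h$ through the weights, so we start from the check loss instead.*

### 2.4. *Basic Assumptions*

The least squares risk is a multiple of the dimension plus an approximation error. Its analogue here is

$$R_n(h)=p_h+\min_{\mathbf u\in V_h}\sum_{i=1}^nG(u_i-q_i),\qquad R_n^*=\min_{h\in H_n}R_n(h).$$

**ASSUMPTION 4.** *$\sum_{h\in H_n}R_n(h)^{-k}\to0$ for some $k\in(0,s-1)$.*

This is Li's condition on the list of models, which he imposes with $s=4k$.

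**ASSUMPTION 5.** *The density $f$ extends to a bounded analytic function on a horizontal strip around the real axis. Its characteristic function does not vanish identically on any interval.*

The normal, logistic, Gumbel and Student densities satisfy Assumption 5, as do all finite normal mixtures. Below, $c$ and $C$ denote positive constants that depend only on $f,\tau,s,k$.

## 3. MODEL SELECTION CRITERION

### 3.1. *The Criterion*

Define

$$\gamma=\int_{-\infty}^{\infty}F(1-F)=\tfrac12\mathbb E|e_1-e_2|,\qquad T(t)=\int_{-\infty}^tF(1-F)-\gamma F(t).$$

Thus $T\equiv0$ if and only if $\gamma f=F(1-F)$, that is, if and only if $F$ is logistic.

To see the role of $T$, write $[x]_a^b=\min\{b,\max(a,x)\}$. Consider one observation whose fitting error is $v=[e]_a^b$, so that the fit follows the response inside a window and ignores it outside. We show in the Appendix that

$$\mathbb E\big[\rho(e-v)+\gamma\mathbf 1(e=v)-\rho(e)-G(v)\big]=T(a)-T(b). \tag{3.1}$$

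So check loss plus $\gamma$ per zero residual has a bias that depends on the window.

A positive residual equals $e-b$ and a negative residual equals $e-a$. Let $S\chi(t)=\mathbb E\chi(e-t)$. The bias can be cancelled by a function $\chi_+$ of the positive residuals with $S\chi_+\approx T$, and a function $\chi_-$ of the negative residuals with $S\chi_-\approx-T$.

Let $\mathcal C_J^+$ be the finite set of functions

$$r\mapsto \mathbf 1(0\le r\le1)\,r^4(1-r)^4\sum_{j=0}^Jc_jr^j,\qquad c_j\in J^{-1}\mathbb Z\cap[-J,J],$$

and let $\mathcal C_J^-$ consist of their reflections about zero. With $\|g\|_*=\max_{0\le j\le2}\sup|g^{(j)}|$, define

$$\varepsilon(\chi_+,\chi_-)=\max\{\|S\chi_+-T\|_*,\ \|S\chi_-+T\|_*\}. \tag{3.2}$$

**LEMMA 6.** *Under Assumptions 1 and 5, the minimum $\varepsilon_J$ of (3.2) over $\mathcal C_J^+\times\mathcal C_J^-$ tends to zero as $J\to\infty$.*

Choose a sequence $3\le\nu_n\to\infty$ and let $J=\lceil(\log\nu_n)^{1/3}\rceil$. Take a minimizing pair, and put $\chi=\chi_++\chi_-$ and $\theta=(S\chi)'(0)$. The residual criterion is

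$$RC_p(h)=\sum_{i=1}^n\rho(r_i(h))+\gamma p_h+\sum_{i=1}^n\big[\chi(r_i(h))+\theta r_i(h)\big]. \tag{3.3}$$

Let $\hat h_n$ minimize it. Almost surely $p_h$ is the number of zero residuals, so (3.3) depends on the model only through its sorted residuals.

When $F$ is unknown we use the following *estimated version*.

1. Let $\tilde h$ minimize $\sum_i\rho(r_i(h))+\nu_np_h$, and write $\tilde r_i=r_i(\tilde h)$.
2. Compute $\hat\gamma$ and $\hat T$ from $\hat F(t)=n^{-1}\sum_i\Phi(\nu_n(t-\tilde r_i))$, where $\Phi$ is the standard normal distribution function.
3. Put $\hat S\chi(t)=n^{-1}\sum_i\chi(\tilde r_i-t)$. Use $\hat\gamma,\hat T,\hat S$ in place of $\gamma,T,S$ in (3.2), in $\theta$ and in (3.3).

### 3.2. *Asymptotic Unbiasedness*

For known $F$, let $Z_n=\sum_i[\rho(e_i)+\chi(e_i)+\theta e_i]$. This quantity does not depend on $h$.

**LEMMA 7.** *Under Assumptions 1 and 5, for every $n$, every $\mathbf q$ and every design,*

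$$\big|\mathbb E[RC_p(h)-Z_n-L_n(h)]\big|\le C\varepsilon_J\,\{p_h+\mathbb EL_n(h)\}.$$

For logistic errors one may take $\chi=0$. The criterion $\sum_i\rho(r_i)+\gamma p_h$ is then exactly unbiased up to a constant.

### 3.3. *Asymptotic Optimality*

We do not need $L_n(h)$ to concentrate around its mean. A lower bound suffices.

**LEMMA 8.** *Under Assumptions 1 and 5, $P\{L_n(h)<cR_n(h)\}\le\exp\{-cR_n(h)\}$.*

The main result is the following.

**THEOREM 9.** *Let Assumptions 1, 4 and 5 hold, and let $\nu_n^3\le R_n^*$. Suppose that either*

*(i) $F$ is known and (3.3) is used; or*

*(ii) the estimated version is used, every model contains an intercept, and $R_n^*\le n/\nu_n^8$.*

*Then there are random variables $Z_n$, common to all models, such that*

$$\max_{h\in H_n}\frac{|RC_p(h)-Z_n-L_n(h)|}{L_n(h)}\xrightarrow{p}0. \tag{3.4}$$

*Consequently $\hat h_n$ is asymptotically optimal.*

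Assumption 4 forces $R_n^*\to\infty$, so an admissible $\nu_n$ always exists in case (i). In case (ii) one exists whenever $R_n^*=o(n)$, a condition that plays the part of a consistent variance estimate in $C_p$. The single choice $\nu_n=\log n$ covers the range $\log^3n\le R_n^*\le n/\log^8n$. Neither case has a condition on leverages, eigenvalues or the largest dimension.

### 3.4. *Remark on Other Criteria*

The penalties of Burman and Nolan (1995) and Giessing and He (2019) come from local expansions of the estimator. Takanashi (2018) assumes a Bahadur representation, and his condition (3.4) bounds the dimension when $f$ is bounded.

Lu and Su (2015) prove optimality of jackknife weights under growth conditions. Their risk includes the irreducible term $\mathbb E\rho(e)$, so it does not distinguish between consistent fits. Wan et al. (2025) treat the excess risk, but require it to dominate the estimation error. Theorem 9 covers the case where approximation and estimation errors are balanced, and does so on arbitrary designs.

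For normal errors and unweighted squared loss, Stein's formula gives design-free unbiased estimates. The divergence of a QR fit is its number of zero residuals (Li et al. (2007)), and Bellec and Zhang (2021) study selection by such estimates. Mukherjee et al. (2015) approximate the check risk of shrinkage rules under normal noise by Hermite expansions. Our approximate deconvolution is in the same spirit, but it must be done on two half-lines separately.

The main tool, Lemma 12, rests on the decomposition behind the finite-sample density of Koenker and Bassett (1978). A related correction at the points that determine an estimator appears in Baldin and Reiß (2016) and Last and Molchanov (2022). To our knowledge, no published QR criterion has been proved optimal for all designs.

Lemma 6 uses analytic continuation and gives no rate. Convergence may be slow, and we make no claim about performance in moderate samples.

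## 4. INVESTIGATION OF SMALL CELLS

We now use exact calculations on designs made of many independent cells of two or three observations. Each example has two candidates of the same dimension, proportional to $n$. Assumption 4 therefore holds.

**PROPOSITION 10.** *Let Assumption 1 hold with $F$ not logistic. There are $\delta>0$ and a sequence of problems with two models of equal dimension such that, with probability tending to one, the model with the smaller check loss has a loss at least $1+\delta$ times that of the other.*

Hence every criterion that depends only on the check loss and the dimension, and is strictly increasing in the former, fails on some designs.

**PROPOSITION 11.** *Let $\tau\ne1/2$ and $f(x)=\tau(1-\tau)\exp\{-\rho(x)\}$. There is $\delta>0$ with the following property. For every selection rule that uses only $f$ and the sorted residuals of the candidates, there is a sequence of problems with two models for which*

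$$\liminf P\Big\{L_n(\hat h_n)\ge(1+\delta)\min_hL_n(h)\Big\}\ge\tfrac12 .$$

This density is positive, Lipschitz and log-concave, and its characteristic function has no zeros. So analyticity cannot simply be deleted from Theorem 9(i). Proposition 11 does not cover rules that also inspect the design, nor the symmetric Laplace law. We leave those cases open.

## APPENDIX

## A. PROOFS

When one model is under discussion we drop $h$ and $n$ from the notation. Write $v_i=\hat q_i-q_i$ and $B=\{i:r_i=0\}$.

Call a Borel function $\xi(e,t)$ *regular* if it is continuous in $t$ at every $t\ne e$. Put

$$\mathbb E_{ab}\,\xi=\mathbb E\,\xi(e,[e]_a^b),\qquad \sum\xi_i=\sum_{i=1}^n\xi_i(e_i,v_i).$$

Conditions on $\mathbb E_{ab}$ are required for all real $a\le b$. Finally, let

$$I(e,t)=\mathbf 1(e=t),\qquad D(e,t)=\min(t^2,1)+I(e,t).$$

### A.1. *Auxiliary Lemmas*

**LEMMA 12.** *Almost surely $|B|=p$. If $w_1,\dots,w_n\ge0$ are bounded and regular with $\mathbb E_{ab}w_i\le1$, then $\mathbb E\prod_iw_i(e_i,v_i)\le1$.*

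*Proof.* No nonzero $\mathbf z\in V$ vanishes on $B$. Otherwise the objective would be locally linear, hence constant, along $\pm\mathbf z$, and one of these directions is lexicographically negative. Outside a Lebesgue null set, no vector of $V$ agrees with $\mathbf y$ in $p+1$ coordinates. Thus $|B|=p$ almost surely, and the coordinates in $B$ determine a vector of $V$.

Let $\sigma\in\{-1,0,1\}^n$ have such a set $B$ as its zero set. Let $\mathbf u\in V$ interpolate $\mathbf y$ on $B$, and let $\Omega_\sigma$ be the set of error vectors for which $\mathbf y-\mathbf u$ has signs $\sigma$. On $\Omega_\sigma$, a small move from $\mathbf u$ to $\mathbf u+\mathbf z$ changes the objective by

$$-\sum_{i\notin B}\varphi(\sigma_i)z_i+\sum_{i\in B}\rho(-z_i). \tag{A.1}$$

By convexity, whether $\mathbf u=\hat{\mathbf q}$ depends on $\sigma$ alone. The sets $\Omega_\sigma$ on which $\mathbf u=\hat{\mathbf q}$ are disjoint and cover $\mathbb R^n$ up to a null set.

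Define

$$w_i^-(t)=\mathbb E[w_i(e,t)\mathbf 1(e<t)],\quad w_i^+(t)=\mathbb E[w_i(e,t)\mathbf 1(e>t)],\quad w_i^0(t)=w_i(t,t)f(t).$$

On each of these sets $\mathbf v$ is a function of $\mathbf e_B$. Integrating out the other coordinates gives

$$\mathbb E\prod_iw_i=\sum_\sigma\int\prod_{\sigma_i<0}w_i^-(v_i)\prod_{\sigma_i>0}w_i^+(v_i)\prod_{i\in B}w_i^0(e_i)\,d\mathbf e_B. \tag{A.2}$$

The hypothesis says that $w_i^-(a)+\int_a^bw_i^0+w_i^+(b)\le1$. Put

$$W_i(t)=\sup_{a\le t}\Big\{w_i^-(a)+\int_a^tw_i^0\Big\}.$$

Since $w_i^-$ is continuous, so is $W_i$. Moreover $w_i^-\le W_i\le1-w_i^+$, and $W_i(t')-W_i(t)\ge\int_t^{t'}w_i^0$ for $t<t'$.

Thus $W_i$ is a distribution function on $[-\infty,\infty]$. Let $\mu_i$ be the image of this law under $x\mapsto[x]_{-N}^N$. The part of the $\sigma$th integral in (A.2) where $\max_i|v_i|<N$ is at most $(\mu_1\otimes\cdots\otimes\mu_n)(\Omega_\sigma)$. By disjointness these numbers sum to at most one. Let $N\to\infty$. □

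We shall repeatedly use

$$\sum D\le p+CL,\qquad R\le p+L. \tag{A.3}$$

Fix $k'\in(k,s-1)$ and put $d=\min\{1/4,\ (s-1-k')/(3s+1)\}$.

**LEMMA 13.** *Let $\xi_1,\dots,\xi_n$ be regular.*

*(i) Suppose $|\xi_i|\le K$, $\mathbb E_{ab}\xi_i\le0$ and $\mathbb E_{ab}\xi_i^2\le K(\mathbb E_{ab}D+g_i)$, for constants $K\ge1$ and $g_i\ge0$. Then for $0<\lambda\le1/(8K)$ and $x>0$,*

$$P\Big\{\sum\xi_i>4K\lambda\sum(D+g_i)+x/\lambda\Big\}\le\exp(-x).$$

*(ii) Suppose $\mathbb E_{ab}\xi_i\le\eta\,\mathbb E_{ab}D$ and $\mathbb E_{ab}(\xi_i^2+|\xi_i|^s)\le A\,\mathbb E_{ab}D$, where $0<\eta\le1\le A$. If $R\ge C$ and $A/\eta\le R^d$, then*

$$P\Big\{\sum\xi_i>5\eta\Big(R+\sum D\Big)\Big\}\le CR^{-k'}.$$

*Proof.* We use $\exp(z)\le1+z+z^2$ for $|z|\le1$, and $D^2\le2D$.

(i) These inequalities give $\mathbb E_{ab}\exp\{\lambda\xi_i-4K\lambda^2(D+g_i)\}\le1$. Apply Lemma 12 and Markov's inequality.

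(ii) Fix $Q\ge R$. Put $M=Q^{1-3d}$, $\lambda=Q^{2d-1}$ and $\bar\xi_i=[\xi_i]_{-M}^M$. Since $A/M\le\eta$, we have $\mathbb E_{ab}\bar\xi_i\le2\eta\,\mathbb E_{ab}D$. For large $R$ it follows that

$$\mathbb E_{ab}\exp\{\lambda(\bar\xi_i-3\eta D)\}\le1+\lambda\{-\eta+\lambda(2A+36)\}\,\mathbb E_{ab}D\le1 .$$

By Lemma 12, $\sum\bar\xi_i\le3\eta\sum D+\eta Q$ except with probability $\exp(-\lambda\eta Q)\le\exp(-Q^d)$.

To remove the truncation, take

$$w_i=\Big(1+\frac{|\bar\xi_i|^s}{2AQ}\Big)\exp(-D/Q)\le1-\frac D{2Q}+\frac{|\xi_i|^s}{2AQ}.$$

Then $\mathbb E_{ab}w_i\le1$, so Lemma 12 gives

$$P\Big\{\max_i|\xi_i|>M,\ \sum D\le Q\Big\}\le6AQ/M^s\le6Q^{-k'}.$$

Sum both probabilities over $Q=R,2R,4R,\dots$. The smallest such $Q$ with $Q\ge\sum D$ is at most $R+2\sum D$, which proves the claim. □

Define

$$\xi^0(e,t)=\rho(e-t)-\rho(e)-G(t)+\gamma I(e,t),\qquad \psi(t)=\frac{F(t)-\tau}{f(0)}.$$

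Under Assumption 5, every derivative of $f$ is bounded, by Cauchy's estimate. Hence $|\psi(t)-t|\le CG(t)$.

For any pair in $\mathcal C_J^+\times\mathcal C_J^-$, with $\chi=\chi_++\chi_-$ and $\theta=(S\chi)'(0)$, put

$$\xi^\chi(e,t)=\xi^0(e,t)+\chi(e-t)-\chi(e)-\theta\psi(t).$$

The function $\chi$ and its first three derivatives are bounded by $CJ^5$. Also $|\theta|\le2\varepsilon$, where $\varepsilon=\varepsilon(\chi_+,\chi_-)$.

**LEMMA 14.** *Under Assumption 1, (3.1) holds and $\mathbb E_{ab}(|\xi^0|^2+|\xi^0|^s)\le C\,\mathbb E_{ab}D$. If Assumption 5 also holds, then*

$$|\mathbb E_{ab}\xi^\chi|\le C\varepsilon\,\mathbb E_{ab}D,\qquad \mathbb E_{ab}(|\xi^\chi|^2+|\xi^\chi|^s)\le CJ^{5s}\,\mathbb E_{ab}D .$$

*Proof.* Let $v=[e]_a^b$. Both sides of (3.1) vanish at $b=a$. The derivative of the left side in $b$ is

$$-\tau(1-F(b))+\gamma f(b)-(F(b)-\tau)(1-F(b))=-T'(b).$$

This proves (3.1).

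Put $t_0=[0]_a^b$ and $\ell=\min(b-a,1)$. We claim that

$$\min(t_0^2,1)+\ell\le C\,\mathbb E_{ab}D. \tag{A.4}$$

Indeed $|v|\ge|t_0|$, which handles the first term, and also the second when $|t_0|\ge1$. If $|t_0|<1$, then $[a,b]\cap[-2,2]$ has length at least $\ell$, so $\ell\le C\,\mathbb E_{ab}I$.

The function $e\mapsto\rho(e-t)-\rho(e)$ is 1-Lipschitz, has oscillation $|t|$ and has mean $G(t)$. Therefore

$$|\xi^0-\gamma I|\le\min(|t|,\ |e|+\mathbb E|e|). \tag{A.5}$$

If $[a,b]\subset[-2,2]$, the first bound in (A.5) gives the moment inequality for $\xi^0$. Otherwise $\mathbb E_{ab}D\ge c$ by (A.4), and the second bound gives it. The inequality for $\xi^\chi$ follows because $|\xi^\chi-\xi^0|\le CJ^5\min(|t|,1)$.

For the mean, note that $\mathbb E\chi(e-v)=S\chi_+(b)+S\chi_-(a)$. Write $\Delta_\pm=S\chi_\pm\mp T$, so that $\Delta_++\Delta_-=S\chi$. By (3.1),

$$\mathbb E_{ab}\xi^\chi=\Delta_+(b)+\Delta_-(a)-S\chi(0)-\theta\,\mathbb E\psi(v).$$

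The functions $\Delta_\pm$ and $\theta\psi$ have $\|\cdot\|_*$ norm at most $C\varepsilon$. Replacing $a$, $b$ and $v$ by $t_0$ therefore costs at most $C\varepsilon\ell$. What remains is $S\chi(t_0)-S\chi(0)-\theta\psi(t_0)$. This function of $t_0$ vanishes at zero together with its derivative, so its absolute value is at most $C\varepsilon\min(t_0^2,1)$. Now use (A.4). □

By (A.5) and dominated convergence, (3.1) extends to $a=-\infty$ and $b=\infty$, with $T(\pm\infty)=0$.

We need one more identity. Let $g\in C^1[0,1]$ and write $U=F(t)$. Then

$$\mathbb E_{ab}\big[(U-\mathbf 1(e\le t))\,g(U)\big]=\mathbb E_{ab}\big[I\cdot U\{(1-U)g'(U)-g(U)\}\big]. \tag{A.6}$$

Indeed, splitting according to $e<a$, $a\le e\le b$ and $e>b$ shows that both sides equal

$$\big[u(1-u)g(u)\big]_{F(a)}^{F(b)}-\int_{F(a)}^{F(b)}(1-u)g(u)\,du .$$

### A.2. *Proof of Lemmas*

#### A.2.1. *Proof of Lemma 6*

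We use the duality argument familiar from Wiener's Tauberian theorem. Let $\mathcal B$ be the space of $C^2$ functions that vanish at infinity together with two derivatives, with norm $\|\cdot\|_*$. Since $f$ is integrable and $f',f''$ are bounded, both $f$ and $f'$ vanish at infinity. Hence $T\in\mathcal B$.

A continuous linear functional on $\mathcal B$ has the form $\Lambda g=\sum_{j=0}^2\int g^{(j)}d\mu_j$, with finite signed measures $\mu_j$. Then

$$\Lambda S\chi=\int\chi(r)\Psi(r)\,dr,\qquad \Psi(r)=\sum_{j=0}^2\int f^{(j)}(r+t)\,\mu_j(dt).$$

By Assumption 5, $\Psi$ is analytic on a strip.

Suppose $\Lambda S\chi=0$ whenever $\chi$ is $\mathbf 1(0\le r\le1)r^4(1-r)^4$ times a polynomial. Then $\Psi=0$ on $(0,1)$, hence on $\mathbb R$. So $\Lambda S\chi=0$ for every Schwartz function $\chi$.

Let $\lambda(\omega)=\sum_j(-\mathrm i\omega)^j\int\exp(-\mathrm i\omega t)\mu_j(dt)$. Fourier inversion now gives $\lambda(\omega)\,\mathbb E\exp(\mathrm i\omega e)=0$ for all $\omega$. By Assumption 5 and continuity, $\lambda\equiv0$. Thus $\Lambda$ annihilates the Schwartz functions, and $\Lambda=0$.

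By the Hahn–Banach theorem, the functions $S\chi$ with $\chi$ of the stated polynomial form are dense in $\mathcal B$. Rounding the coefficients of a fixed polynomial to $J^{-1}\mathbb Z$ changes $S\chi$ by $O(1/J)$ in norm, and gives a member of $\mathcal C_J^+$ for large $J$. The same argument applies on $(-1,0)$. □

#### A.2.2. *Proof of Lemma 7*

Since $\sum I=p$, we have

$$RC_p-Z_n-L=\sum\xi^\chi+\theta\sum_i\{\psi(v_i)-v_i\}. \tag{A.7}$$

The last term is at most $C\varepsilon L$ in absolute value.

Suppose $\xi$ is regular, $|\xi|\le K$ and $\mathbb E_{ab}\xi\le\delta$. By Hoeffding's lemma, Lemma 12 applies to $\exp\{\lambda(\xi-\delta)-\lambda^2K^2\}$. Jensen's inequality and $\lambda\downarrow0$ give $\mathbb E\sum\xi\le n\delta$. By truncation this extends to $|\xi|\le K(1+|e|)$.

Apply this to $\pm\xi^\chi-C\varepsilon D$ with $\delta=0$, and use (A.3). □

#### A.2.3. *Proof of Lemma 8*

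Let $\mathbf u^*$ attain the minimum in the definition of $R$, and put $t_i=u_i^*-q_i$. Then $\sum_iG(t_i)\le L$ and $\mathbf z=\mathbf v-\mathbf t\in V$. Since (A.1) is nonnegative,

$$\sum_i\varphi(r_i)z_i\le2\sum_{i\in B}|z_i|. \tag{A.8}$$

With $U=F(t)$, define

$$\xi_i(e,t)=I\cdot U\{1-2U+F(t_i)\}-\{U-\mathbf 1(e\le t)\}\{U-F(t_i)\}.$$

By (A.6), $\mathbb E_{ab}\xi_i=0$. Also $\xi_i$ is bounded and $\xi_i^2\le C\{D+G(t_i)\}$. Apply Lemma 13(i) with $x=\lambda^2R$, and use (A.3). Except with probability $\exp(-\lambda^2R)$,

$$\sum\xi_i\le C\lambda(p+L).$$

At $(e_i,v_i)$, the factor multiplying $I$ is at least $\tau(1-\tau)-C(|v_i|+|t_i|)$. The product of the last two braces equals $f(0)\varphi(r_i)z_i+O(G(v_i)+G(t_i))$. With (A.8) this gives

$$\tau(1-\tau)p\le\sum\xi_i+C\sum_{i\in B}(|v_i|+|t_i|)+CL\le C\lambda p+CL/\lambda,$$

where we used $|t|\le\lambda+CG(t)/\lambda$. A small fixed $\lambda$ yields $p\le CL$, and hence $R\le CL$. □

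### A.3. *Proof of Asymptotic Optimality*

#### A.3.1. *Proof Strategy*

Optimality follows at once from (3.4). We first bound the error uniformly over all dictionary pairs with small $\varepsilon$. This allows the pair to be chosen from the same data. We then control the estimates of $\gamma$ and $\theta$.

By Lemma 8 and Assumption 4, with probability tending to one,

$$p_h\le R_n(h)\le CL_n(h)\quad\text{for all }h. \tag{A.9}$$

#### A.3.2. *Known Error Distribution*

Fix a small $\eta>0$. Both $J^{5s}$ and the number $(2J^2+1)^{2J+2}$ of pairs are $\nu_n^{o(1)}$, whereas $R_n^*\ge\nu_n^3$. For large $n$, Lemmas 13(ii) and 14 therefore apply to $\pm\xi^\chi$, for every model and every pair with $\varepsilon(\chi_+,\chi_-)\le\eta$. The total failure probability is at most

$$\nu_n^{o(1)}(R_n^*)^{k-k'}\sum_hR_n(h)^{-k}\to0 .$$

Combine this with (A.3), (A.7) and (A.9). With probability tending to one,

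$$|RC_p(h)-Z_n-L_n(h)|\le C\eta L_n(h) \tag{A.10}$$

for all models and all such pairs, each used with the true $\gamma$ and $\theta$. Lemma 6 now proves case (i).

#### A.3.3. *The Pilot Fit*

Given $\eta>0$, choose $N\ge2$ with $|T|\le\eta$ outside $(-N,N)$. Put $\kappa=\max_{[-N,N]}|T'|/f$. By (A.4),

$$T(b)-T(a)\le\kappa\,\mathbb E_{ab}I+4\eta\,\mathbf 1\{[a,b]\not\subset[-N,N]\}\le\kappa\,\mathbb E_{ab}I+C\eta\,\mathbb E_{ab}D.$$

Apply Lemma 13(ii) to $-\xi^0-\kappa I$ with a small fixed $\eta$. With probability tending to one,

$$\sum_i\{\rho(r_i(h))-\rho(e_i)\}\ge\tfrac12L_n(h)-Cp_h\quad\text{for all }h.$$

For a model attaining $R_n^*$, the left side is at most $\sum_i\{\rho(e_i-t_i)-\rho(e_i)\}$, with $t_i$ as in A.2.3. By (A.5), this sum has mean and variance at most $CR_n^*$. The definition of $\tilde h$ now gives $L_n(\tilde h)=O_p(\nu_nR_n^*)$. Hence

$$\frac1n\sum_i|\tilde r_i-e_i|=O_p(\omega_n),\qquad \omega_n=(\nu_nR_n^*/n)^{1/2}\le\nu_n^{-7/2}. \tag{A.11}$$

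#### A.3.4. *The Estimated Criterion*

Let $F_n$ be the empirical distribution function of the errors. Then $\sup|F_n-F|=O_p(n^{-1/2})=O_p(\omega_n)$. Together with (A.11), this gives

$$n^{-1}\sum_ig(\tilde r_i)-\mathbb Eg(e)=O_p(K\omega_n),$$

uniformly over functions $g$ whose Lipschitz constant and total variation are at most $K$. Consequently, uniformly over the dictionary and for $j=0,1,2$,

$$\|\hat S\chi-S\chi\|_*=O_p(J^5\omega_n),\qquad \sup|\hat F^{(j)}-F^{(j)}|=O_p(\nu_n^3\omega_n+\nu_n^{-1}).$$

Both bounds tend to zero. Moreover

$$\int|\hat F-F|\le\nu_n^{-1}+n^{-1}\sum_i|\tilde r_i-e_i|+\int|F_n-F|\xrightarrow{p}0 .$$

Thus $\hat\gamma\to\gamma$ and $\|\hat T-T\|_*\to0$ in probability. By Lemma 6, the selected pair has true error $\varepsilon=o_p(1)$, so (A.10) applies to it.

Using $\hat\gamma$ and $\hat\theta$ changes the criterion by

$$(\hat\gamma-\gamma)p_h+(\hat\theta-\theta)\sum_ie_i-(\hat\theta-\theta)\sum_iv_i(h).$$

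The first term is uniformly $o_p(L_n(h))$ by (A.9). The second is absorbed in $Z_n$.

For the third term we use the intercept. Taking $\mathbf z=\pm(1,\dots,1)$ in (A.1) shows that $|\#\{i:r_i\le0\}-n\tau|\le p$. By (A.6) with $g=1$, the function $F(t)-\mathbf 1(e\le t)+F(t)I$ has zero mean under every $\mathbb E_{ab}$. Apply Lemma 13(i) to it and to its negative, with $g_i=1$, $x=\sqrt R$ and $\lambda=c\sqrt{x/n}$. Except with probability $2\exp(-\sqrt R)$,

$$\Big|\sum_i\psi(v_i)\Big|\le C(p+\sqrt n\,R^{1/4}).$$

When $x>n$ this bound is trivial, because $\psi$ is bounded. By Assumption 4, it holds for all models with probability tending to one.

Since $|\hat\theta-\theta|=O_p(J^5\omega_n)$ and $|\psi(t)-t|\le CG(t)$, the third term is uniformly

$$O_p(J^5\omega_n)\{L+\sqrt n\,R^{1/4}\}=O_p(J^5\omega_n)\,L+O_p(J^5\nu_n^{-1/4})\,R=o_p(L).$$

This proves case (ii). □

### A.4. *Proof of the Negative Results*

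#### A.4.1. *A Common Construction*

A *cell* is a fixed number $n_0$ of observations with one regressor $\mathbf x\ge0$ of its own. Let $l$ be its expected loss and let $m=\mathbb E\sum\xi^0$. Its expected check loss is

$$n_0\,\mathbb E\rho(e)-\gamma+l+m. \tag{A.12}$$

If all $x_i>0$, the fitted coefficient is a weighted $\tau$-quantile of the ratios $y_i/x_i$. As a function of one ratio, it equals that ratio clipped to an interval whose endpoints are other ratios or infinite. So $v_i=[e_i]_{a_i}^{b_i}$, with $(a_i,b_i)$ independent of $e_i$. By (3.1),

$$m=\sum_i\mathbb E[T(a_i)-T(b_i)]. \tag{A.13}$$

If $\mathbf x=(1,0,\dots,0)$, then (3.1) gives $m=0$.

Given two kinds of cell of the same size, form two blocks, each with $N$ cells of one kind. The first model uses the cell regressors in the first block and one dummy per observation in the second block. The second model does the reverse.

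The two models have equal dimension. The nonzero residuals of each come only from the block where it uses cell regressors. By the law of large numbers, its check loss divided by $N$ tends to (A.12), and its loss divided by $N$ tends to $l+n_0\mathbb EG(e)$.

#### A.4.2. *Proof of Proposition 10*

Since $T$ is not constant, choose $a<b$ with $T(a)\ne T(b)$. The first kind of cell has

$$\mathbf x=\big(1,\ M/(1-\tau),\ M/\tau\big),\qquad \mathbf q=(0,\ ax_2,\ bx_3).$$

Let $M\to\infty$ with the errors fixed. Eventually $y_2/x_2<y_3/x_3$, and between these two ratios the slopes of the last two terms of the objective cancel. The window of the first observation is then $[y_2/x_2,\,y_3/x_3]$, which tends to $[a,b]$. The window endpoints of the other two observations tend to infinity in absolute value almost surely.

By (A.13) and dominated convergence, $m_1\to T(a)-T(b)\ne0$. Also $l_1\to\infty$, because the fitted coefficient cannot be close to both $a$ and $b$. Fix a large $M$.

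The second kind of cell has $\mathbf x=(1,0,0)$ and $\mathbf q=(0,\mu,0)$. Then $m_2=0$ and $l_2=\mathbb EG(e)+G(-\mu)$. Choose $\mu$ so that $l_2=l_1+m_1/2$.

The expected losses satisfy $l_1-l_2=-m_1/2$. By (A.12), the corresponding difference of expected check losses is $+m_1/2$. The check loss therefore ranks the two models in the wrong order. □

#### A.4.3. *Proof of Proposition 11*

By reflection we may assume $\tau<\bar\tau:=1-\tau$. Consider the cell $\mathbf x=(1,1)$, $\mathbf q=(0,\mu)$. Its fit is $\min(y_1,y_2)$, and its residuals are $0$ and $|e_1-e_2-\mu|$. By (A.13),

$$m(\mu)=-\mathbb E[T(e+\mu)+T(e-\mu)].$$

Let $\phi$ be the density of $e_1-e_2$. We first show that $1,\phi,m$ are linearly independent. Write $\check g(z)=\int\exp(zt)g(t)\,dt$, continued as a rational function, so that

$$\check f(z)=\frac{\tau\bar\tau}{(\tau-z)(\bar\tau+z)}.$$

For $t>0$, $T(t)$ is a combination of $\exp(-\tau t)$ and $\exp(-2\tau t)$. For $t<0$, it is a combination of $\exp(\bar\tau t)$ and $\exp(2\bar\tau t)$, and the latter has coefficient $-\tau^2/(2\bar\tau)\ne0$.

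In the expression

$$-\check m(z)=\check T(z)\check f(-z)+\check T(-z)\check f(z),$$

the first term therefore has a pole at $z=-2\bar\tau$, while the second has none because $\bar\tau>\tau$. The transform $\check\phi(z)=\check f(z)\check f(-z)$ has no pole there. So $m$ is not a multiple of $\phi$. Both functions vanish at infinity, and linear independence follows.

Hence there are finitely supported probability measures $\zeta_0,\zeta_1$ with

$$\int\phi\,d\zeta_0=\int\phi\,d\zeta_1,\qquad\int m\,d\zeta_0\ne\int m\,d\zeta_1 .$$

Let $g_j$ be the density of $|e_1-e_2-\mu|$ when $\mu\sim\zeta_j$. Its only jump is at zero and has size $2\int\phi\,d\zeta_j$. Thus $g=g_0-g_1$ is continuous. It is also piecewise a finite sum of exponentials, decays exponentially and has integral zero.

Apply the operator $\mathcal D=(\tau+\partial)(\bar\tau-\partial)/(\tau\bar\tau)$, for which $\mathcal Df$ is the unit mass at zero. Then $\mathcal Dg$ is a finite signed measure with total mass zero and finite first moment, and $f*\mathcal Dg=g$. Write $\mathcal Dg=K(\pi_1-\pi_0)$, with $K>0$ and probability measures $\pi_0,\pi_1$ having finite first moments. We obtain

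$$g_0+K\,f*\pi_0=g_1+K\,f*\pi_1. \tag{A.14}$$

Now define a random cell of kind $j\in\{0,1\}$, always with $\mathbf q=(0,\mu)$:

- with probability $1/(1+K)$, take $\mathbf x=(1,1)$ and $\mu\sim\zeta_j$;
- otherwise, take $\mathbf x=(1,0)$ and $\mu\sim\pi_j$.

Each cell has one zero and one nonzero residual. By (A.14), the nonzero residual has the same law for both kinds, so the expected check losses agree. The values of $m$ are $\int m\,d\zeta_j/(1+K)$, and these differ. By (A.12), $l_0\ne l_1$.

Use the two-block construction with independent cells, and toss a fair coin to decide which block receives which kind. The sorted residuals of the two models are jointly independent of the coin. Any rule based on them therefore selects the model with the larger $l$ with probability $1/2$. The ratio of the larger loss to the smaller converges to a constant greater than one.

These probabilities average over the random designs and the random $\mathbf q$. So for each $N$ some fixed design and $\mathbf q$ do at least as badly. □

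## REFERENCES

Angrist, J., V. Chernozhukov, and I. Fernández-Val (2006): "Quantile Regression under Misspecification, with an Application to the U.S. Wage Structure," *Econometrica*, 74, 539–563.

Baldin, N. and M. Reiß (2016): "Unbiased Estimation of the Volume of a Convex Body," *Stochastic Processes and their Applications*, 126, 3716–3732.

Bellec, P. C. and C.-H. Zhang (2021): "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *The Annals of Statistics*, 49, 1864–1903.

Burman, P. and D. Nolan (1995): "A General Akaike-Type Criterion for Model Selection in Robust Regression," *Biometrika*, 82, 877–886.

Giessing, A. and X. He (2019): "On the Predictive Risk in Misspecified Quantile Regression," *Journal of Econometrics*, 213, 235–260.

Koenker, R. and G. Bassett (1978): "Regression Quantiles," *Econometrica*, 46, 33–50.

Last, G. and I. Molchanov (2022): "Poisson Hulls," arXiv:2212.02150.

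Li, K.-C. (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Li, Y., Y. Liu, and J. Zhu (2007): "Quantile Regression in Reproducing Kernel Hilbert Spaces," *Journal of the American Statistical Association*, 102, 255–268.

Lu, X. and L. Su (2015): "Jackknife Model Averaging for Quantile Regressions," *Journal of Econometrics*, 188, 40–58.

Mallows, C. L. (1973): "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Mukherjee, G., L. D. Brown, and P. Rusmevichientong (2015): "Efficient Empirical Bayes Prediction under Check Loss Using Asymptotic Risk Estimates," arXiv preprint.

Takanashi, K. (2018): "$C_p$-Type Criterion for Quantile Regression," *Keio Economic Studies*, 54, 1–31.

Wan, Z., F. Fang, and B. Jiang (2025): "High-Dimensional Model Averaging via Cross-Validation," arXiv:2506.08451.
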